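# CONTEXTUAL MATCHMAKING WITH AN UNKNOWN COST. ONE ALGORITHM FOR ALL SYMMETRIC NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matchmaker repeatedly splits $2n$ players into $n$ games and observes who wins. It never observes how much the players dislike an uneven game. We ask whether it needs to know. We give one algorithm, which takes no cost function as input, whose regret is minimax optimal up to logarithmic factors for every symmetric norm of the skill gaps simultaneously. Under the $d$-dimensional linear stochastic transitivity model, the optimal regret over $T\ge d\max(n,d)$ rounds is $\tilde\Theta(G\sqrt{dT})$, where $G$ is the Euclidean Lipschitz constant of the norm. In particular, the regret on the worst game of each round is $\tilde\Theta(\sqrt{dT})$. The guarantee extends to convex symmetric costs, to arbitrary finite classes of skill models, and to features that react to past outcomes.

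## 1 INTRODUCTION

**Background and Motivation:** El Ferchichi, Lerasle and Perchet (2026) study a platform that must pair all of its connected players in every round, while learning how their features determine their strength. The cost of a round is the sum of the skill gaps. With $n$ games per round, they obtain regret $\tilde O(\sqrt{dnT}+dn)$.

The sum is one possible model of dissatisfaction. Players may ignore small gaps, or resent large ones quadratically. The platform may care about its worst game, or its worst hundred. Game outcomes carry no information about which model is right.

A platform that knows the strengths can ignore this difficulty, because pairing neighbours in the ranking minimizes all of these costs at once. A learner must also play games that it believes to be suboptimal, and the costs disagree on the price of such games. For instance, $\sqrt{nT}$ rounds containing one very uneven game fit within the optimal regret for the sum, but exceed the optimal regret for the worst game by a factor of about $\sqrt n$. This leads to our question:

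*Can a single way of exploring be near-optimal for all these notions of dissatisfaction at once?*

We show that it can, and we identify the optimal regret for each of them.

**Organization of the paper:** Section 2 gives the setting and the results, and Section 3 discusses earlier work. Section 4 presents the algorithm and its guarantee. Section 5 gives the lower bounds. All proofs are in the appendix.

## 2 PROBLEM SETTING AND NOTATIONS

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $y_+=\max(y,0)$ and $y_-=(-y)_+$. The vector $\mathbf 1_k\in\mathbb R^n$ has $k$ ones followed by zeros. Throughout, $n\ge2$ and $H=1+\lceil\log_2n\rceil$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(nT)$ and constants that depend on the comparison function.

**Model:** In round $t\in[T]$, the learner sees the features $x_{t,1},\dots,x_{t,2n}$ of $2n$ players. These may depend arbitrarily on the past. Player $u$ has strength $\mu_{t,u}=f^*(x_{t,u})$, where $f^*$ is an unknown member of a known class $\mathcal F$ of functions with values in $[-\frac12,\frac12]$. The learner selects a perfect matching $M_t$. In each game $\{u,v\}\in M_t$, independently, $u$ wins with probability $F(\mu_{t,u}-\mu_{t,v})$. The comparison function $F$ is known and satisfies $F(-y)=1-F(y)$.

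We consider arbitrary finite classes and the *linear model*, in which $f^*(x)=\langle\theta^*,x\rangle$ on the unit ball of $\mathbb R^d$, with $\|\theta^*\|\le\frac12$. Up to scaling, the latter is the model of El Ferchichi et al. (2026).

**Matching Cost:** A *cost* is a convex function $\Phi:\mathbb R^n\to\mathbb R$ that vanishes at $0$ and is invariant under permutations and sign changes of the coordinates. It is therefore nondecreasing in the absolute value of each coordinate. By a *norm* we mean a cost that is also a norm. An example is $\mathrm{Top}_k$, the sum of the $k$ largest absolute values. We set

$$\Phi(M,\mu)=\Phi\big((\mu_u-\mu_v)_{\{u,v\}\in M}\big),\qquad \Phi^*(\mu)=\min_M\Phi(M,\mu).$$

Let $G_\Phi(\rho)$ be the Euclidean Lipschitz constant of $\Phi$ on $\{\|c\|_1\le\rho\}$, and let $B_\Phi=\Phi(3\cdot\mathbf 1_n)$. For a norm, $G_\Phi(\rho)$ does not depend on $\rho$, and we write $G_\Phi$.

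**Problem Statement and Objective:** The regret for the cost $\Phi$ is

$$R_T(\Phi)=\sum_{t=1}^T\big[\Phi(M_t,\mu_t)-\Phi^*(\mu_t)\big].$$

We seek one algorithm for which $\mathbb E R_T(\Phi)$ is small for all $\Phi$. Our benchmark is the minimax regret of a learner that knows $\Phi$.

**Main Results:**

- In the linear model, CROSS-MATCH (Algorithm 1) has regret $\tilde O(G_\Phi\sqrt{dT}+B_\Phi d)$ for every norm. For every cost, it has regret $\tilde O(G_\Phi(4)\sqrt{dT}+nB_\Phi d)$. For a finite class, $\ln|\mathcal F|$ replaces $d$.
- For every cost, $d\ge 2$ and $T\ge d\max(n,d)$, a learner that knows $\Phi$ still suffers regret $\Omega(G_\Phi(\frac14)\sqrt{dT})$. For norms and finite classes, both terms of the upper bound are necessary.
- The logarithmic factors cannot all be removed, and the radius $4$ cannot be lowered below $2$.

The bounds match for large $T$ whenever $G_\Phi(4)=O(G_\Phi(\frac14))$. This includes every homogeneous cost of fixed degree. Computing $G_\Phi$ gives the following rates, all attained by the same algorithm.

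| Cost of a round with gaps $c_1,\dots,c_n\ge0$ | Minimax regret, up to logarithms |
|---|---|
| $\sum_jc_j$ | $\sqrt{dnT}$ |
| $\max_jc_j$ | $\sqrt{dT}$ |
| $\mathrm{Top}_k(c)$ | $\sqrt{dkT}$ |
| $(\sum_jc_j^p)^{1/p}$, $p\ge1$ | $n^{(1/p-1/2)_+}\sqrt{dT}$ |
| $\sum_jc_j^p$, fixed $p\ge1$ | $n^{(3/2-p)_+}\sqrt{dT}$ |
| $\sum_j(c_j-\alpha)_+$, $0<\alpha\le\frac18$ | $\sqrt{d\min(n,1/\alpha)T}$ |

The first four rows hold for $T\ge d\max(n,d)$. For the last two, $T\ge d\max(n^4,d)$ suffices.

## 3 RELATED WORKS

**Matchmaking:** The problem and the first row of the table are due to El Ferchichi et al. (2026). Their algorithm adapts the staged sampling of Auer (2002), whose independence argument needs features that do not react to outcomes. In general linear bandits, such reactions increase the minimax regret by a polynomial factor (Jin, 2026). Our bounds show that this does not happen in matchmaking. Sentenac et al. (2021) and Gaudel and Rodet (2022) learn a sorted matching under a known rank-one reward, the latter through local exchanges of players.

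**Combinatorial Bandits:** For additive rewards with $n$ arms per round, Takemura et al. (2021) obtain $\tilde O(d\sqrt{nT}+dn)$. For finite classes and $A$ base arms, Qin and Zhang (2026) obtain $\tilde O(\sqrt{nAT\ln|\mathcal F|})$. With one arm per pair of players, this is $n$ times our leading term for the sum. Closest to our rates, Merlis and Mannor (2020) characterize non-contextual regret through a variance-weighted Euclidean norm of the gradient of the reward. In these works, the learner knows how the arms combine into a reward.

**Many Objectives at Once:** Simultaneous guarantees for symmetric convex objectives, obtained through the norms $\mathrm{Top}_k$, are classical in approximation algorithms (Goel and Meyerson, 2006). Related guarantees exist for online allocation (Banerjee et al., 2026) and for forecasting with an unknown loss (Kleinberg et al., 2023). In those problems the decisions do not affect what is observed, so exploration plays no role.

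**From Estimation to Decisions:** We follow the reduction of Foster and Rakhlin (2020) and Foster et al. (2021), which charges the regret of a round to its estimation error. Exploring with probability inversely proportional to a gap goes back to Abe and Long (1999). Our estimators are variants of tempered posteriors (Zhang, 2006) and of Newton-type and implicit online updates (Hazan et al., 2007; Kulis and Bartlett, 2010). The new ingredient is a distribution on matchings for which the reduction holds for all costs together.

## 4 CROSS-MATCH

### 4.1 Link between Ranking and All Costs

El Ferchichi et al. (2026, Lemma 4.1) prove the following for the sum. The extension is a standard exchange argument.

**Lemma 4.1.** *If $\mu_1\le\dots\le\mu_{2n}$, then $\{\{1,2\},\dots,\{2n-1,2n\}\}$ is optimal for every cost.*

Their analysis also uses a stability property: after committing to some cheap games, the remaining players can still be matched cheaply. This fails for other costs. Take $2n$ equally spaced strengths and commit to $\{2,3\},\dots,\{2n-2,2n-1\}$. The remaining game $\{1,2n\}$ has $2n-1$ times the optimal worst gap. We therefore start from a complete matching and perturb it.

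### 4.2 The Algorithm

In each round, a *rating system* uses the past and the current features to output a distribution $\nu_t$ on $[-\frac12,\frac12]^{2n}$, possibly a point mass. Its mean $a$ is the vector of ratings. We relabel the players so that $a_1\le\dots\le a_{2n}$.

*Table* $j\in[n]$ consists of players $2j-1$ and $2j$. Its *length* is $\ell_j=a_{2j}-a_{2j-1}$. The distance between tables $i<j$ is $g(i,j)=g(j,i)=a_{2j-1}-a_{2i}$, and $g(j,j)=0$. To *cross* tables $i$ and $j$ is to play $\{2i-1,2j-1\}$ and $\{2i,2j\}$. These two games have rating gaps $\ell_i+g(i,j)$ and $\ell_j+g(i,j)$.

For $0\le s<H$, let $J_s$ be the set of the $\min(2^s,n)$ longest tables, with ties broken by index. For $j\in J_s$ and $\sigma=\pm1$, the *run* $\mathcal R_j^\sigma$ consists of the tables $j,j+\sigma,j+2\sigma,\dots$, up to and including the next table of $J_s$. If there is no such table, the run continues to the last table in that direction.

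**Algorithm 1** CROSS-MATCH

**Input:** $\eta>0$ and a rating system. In each round:

1. Compute the ratings and the tables.
2. Draw $s,h\in\{0,\dots,H-1\}$, $\sigma\in\{\pm1\}$, $b\in\{0,1\}$ and $U\in(0,1)$, independently and uniformly. Set $\delta=\eta2^{-s/2}/U$.
3. Write $J_s=\{j_1<j_2<\cdots\}$. Call $j_i$ *active* if $i\equiv b\pmod 2$.
4. For each active $j$, form the *window* $\{k\in\mathcal R^\sigma_j:g(j,k)\le\delta\}$. For each multiple $q\ge0$ of $2^{h+1}$, cross tables $j+\sigma q$ and $j+\sigma(q+2^h)$ if both lie in the window.
5. At each uncrossed table, let the two players play each other. Pass all outcomes to the rating system.

The runs of the active tables in direction $\sigma$ are disjoint, so the output is a perfect matching. Given the ratings, it is computed in time $O(n\log n)$.

**Main Idea Behind CROSS-MATCH:** If the games played are worse than predicted, their outcomes reveal it. What they may hide is a better matching, in which a long table is shortened by a misrated player seated elsewhere. The algorithm therefore links each long table to every other table of its run by a path of fewer than $H$ crossings. A table at distance $g$ is included with probability proportional to $1/g$, capped at one. Around the $k$ longest tables, the intensity of exploration is $\eta/\sqrt k$. This suits all costs, because the $k$-th largest partial derivative of a $G$-Lipschitz function is at most $G/\sqrt k$.

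### 4.3 Theoretical Analysis

**Assumption 4.2.** *On $[-1,1]$, $F$ is continuously differentiable, takes values in $(0,1)$, and satisfies $F'\ge\kappa>0$.*

We make this assumption throughout. It holds for the Bradley–Terry–Luce and Thurstone models. For $e\in\mathbb R^{2n}$, let $I(M,e)=\sum_{\{u,v\}\in M}(e_u-e_v)^2$. A rating system has *budget* $\mathcal E\ge1$ if, however the features and matchings are chosen,

$$\mathbb E\sum_{t=1}^T\int\min\{1,I(M_t,\tilde\mu-\mu_t)\}\,\nu_t(d\tilde\mu)\le\mathcal E.$$

**Lemma 4.3.** *The rating systems of Appendix A have budget $3\kappa^{-2}\ln|\mathcal F|$ for a finite class with $|\mathcal F|\ge2$, and $\kappa^{-2}d\ln(1+4nT)$ for the linear model.*

**Theorem 4.4.** *Run Algorithm 1 with a rating system of budget $\mathcal E$ and with $\eta=\sqrt{H^3\mathcal E/(T\ln(nT))}$. There is an absolute constant $C$ such that, for every cost $\Phi$ and every $r\in(0,1]$,*

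$$\mathbb E R_T(\Phi)\le C\,G_\Phi(3+r\sqrt n)\sqrt{H^3\ln(nT)\,\mathcal ET}+C\,(H^2+r^{-2})\,B_\Phi\,\mathcal E.$$

Taking $r=1$ for norms and $r=n^{-1/2}$ for general costs gives the bounds of Section 2.

**Ideas of Proof:** The main task is to bound how far the true optimum can fall below the optimum computed from the ratings. A level-crossing argument reduces this to rating errors within runs (Lemma B.2). The crossings detect these errors (Lemma B.3). Neither step involves $\Phi$, which enters through a subgradient at the end.

**Discussion of the Result:** The truncation at $1$ in the budget matters. Without it, the first round alone can contribute order $n$, and the leading term would lose a factor $\sqrt n$.

In the linear model the algorithm is efficient: each round solves one convex program over a $d$-dimensional ball. It needs no initialization phase and no spanning assumption on the features.

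## 5 LOWER BOUNDS

Below, $c_F>0$ depends only on $F$, and all feature sequences are fixed in advance. In the first two theorems, the algorithm may know $\Phi$.

**Theorem 5.1.** *Let $\Phi$ be a cost, $d\ge2$ and $T\ge d\max(n,d)$. For every algorithm, there is an instance of the linear model with*

$$\mathbb ER_T(\Phi)\ge c_F\,G_\Phi(\tfrac14)\sqrt{dT}.$$

**Theorem 5.2.** *Let $\Phi$ be a norm and $T\ge L\ge\ln(2n)$. There is a class with $\ln|\mathcal F|\le L$ on which every algorithm has an instance with*

$$\mathbb ER_T(\Phi)\ge\frac{c_F}{\ln(2n)}\big(G_\Phi\sqrt{LT}+B_\Phi L\big).$$

The last result limits possible improvements of Theorem 4.4.

**Theorem 5.3.**

*(a) Let $S\ge1$, $n=2^{S+1}-2$, and let $T$ be large enough. There is a class of $S+1$ functions such that every algorithm has an instance and a norm with $\mathbb ER_T(\Phi)\ge c_FS^{1/4}G_\Phi\sqrt T$.*

*(b) Let $n=2$, $1\le\rho<2$ and $T=m^4$ with $m\ge1$ an integer. There are a class of $m+1$ functions and a cost with $G_\Phi(\rho)=\sqrt2$ and $B_\Phi\le12\sqrt T$ such that every algorithm has an instance with $\mathbb ER_T(\Phi)\ge\frac{2-\rho}4T^{3/4}$.*

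**Ideas of Proof:** As in El Ferchichi et al. (2026), Theorem 5.1 uses a known coordinate to spread the players out. We place two nearly tied players between consecutive optimal games and hide which of the two is stronger. Convexity then handles all matchings and all costs at once. Part (a) of Theorem 5.3 is a trade-off argument in the style of Lattimore (2015). Part (b) embeds the apple-tasting problem of Helmbold et al. (2000).

**Discussion:** Part (a) rules out a leading term $O(G_\Phi\sqrt{T\ln|\mathcal F|})$ valid for all norms together. Part (b) rules out a bound $\tilde O(G_\Phi(\rho)\sqrt{T\ln|\mathcal F|}+nB_\Phi\ln|\mathcal F|)$ with $\rho<2$, even though optimal gap vectors always satisfy $\|c\|_1\le1$.

The quadratic cost is smooth and flat at the origin, yet it does not allow logarithmic regret. Everyone must play, so some games have large gaps, and there a small ranking error has a first-order effect. Since the optimal gaps sum to at most $1$, such games are few. This is why the polynomial dependence on $n$ for $\sum_jc_j^p$ disappears at $p=3/2$.

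## 6 CONCLUSION

A matchmaker loses only logarithmic factors by not knowing which symmetric norm measures dissatisfaction. For long horizons, the same holds for every convex symmetric cost whose Lipschitz constants at radii $\frac14$ and $4$ are comparable. We have not determined the exact logarithmic factors, nor the minimax regret of costs that steepen abruptly between these radii.

# Supplementary Materials

## A Rating Systems and Proof of Lemma 4.3

Assumption 4.2 implies $\kappa\le\frac12$. Let $\mathbb E_t$ denote expectation given everything that precedes the outcomes of round $t$, including $M_t$.

### A.1 Finite classes

Let $p_{t,f}$ be the likelihood of the outcomes of round $t$ under $f$. Set $\pi_t(f)\propto\prod_{i<t}\sqrt{p_{i,f}}$, and let $\nu_t$ be the law of $\mu_t^f=(f(x_{t,u}))_u$ for $f\sim\pi_t$.

Define $W_t=\sum_f\prod_{i\le t}\sqrt{p_{i,f}/p_{i,f^*}}$. Then $W_0=|\mathcal F|$ and $W_T\ge1$. For $p,q\in[0,1]$,

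$$\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}\le e^{-(p-q)^2/2}.$$

The games are independent. Hence, with $I_f=I(M_t,\mu^f_t-\mu_t)$,

$$\mathbb E_t\sqrt{p_{t,f}/p_{t,f^*}}\le e^{-\kappa^2I_f/2}\le1-\tfrac{\kappa^2}3\min(1,I_f).$$

Since $\ln y\le y-1$, we get $\mathbb E_t\ln(W_t/W_{t-1})\le-\frac{\kappa^2}3\sum_f\pi_t(f)\min(1,I_f)$. Summing over $t$ proves the claim. □

### A.2 The linear model

For a game $\{u,v\}$ of $M_t$, let $z=x_{t,u}-x_{t,v}$ and let $Y$ indicate that $u$ wins. Let $\Psi$ be a primitive of $F$. With sums running over the games of $M_t$, set

$$\mathcal L_t(\theta)=\sum\big[\Psi(\langle\theta,z\rangle)-Y\langle\theta,z\rangle\big],\qquad A_t=\sum zz^\top,\qquad V_t=V_{t-1}+A_t,$$

where $V_0$ is the identity. Start from $\theta_1=0$ and update

$$\theta_{t+1}=\arg\min_{\|\theta\|\le1/2}\ \tfrac2\kappa\mathcal L_t(\theta)+\|\theta-\theta_t\|^2_{V_{t-1}},$$

where $\|y\|_V^2=y^\top Vy$. The distribution $\nu_t$ is the point mass at $(\langle\theta_t,x_{t,u}\rangle)_u$.

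Let $\Delta_t=\theta_t-\theta^*$ and $\xi_t=-\nabla\mathcal L_t(\theta^*)$. Then $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t\xi_t^\top\preceq A_t/4$. We must bound $\mathbb E\sum_t\min(1,\|\Delta_t\|^2_{A_t})$.

On the ball, $\nabla^2\mathcal L_t\succeq\kappa A_t$. The objective at $\theta^*$ therefore exceeds its minimum by at least $\|\Delta_{t+1}\|_{V_t}^2$. Also,

$$\mathcal L_t(\theta_{t+1})\ge\mathcal L_t(\theta^*)-\langle\xi_t,\Delta_{t+1}\rangle+\tfrac\kappa2\|\Delta_{t+1}\|^2_{A_t}.$$

Together these give

$$\|\Delta_{t+1}\|^2_{V_t}-\|\Delta_t\|^2_{V_{t-1}}\le\tfrac2\kappa\langle\xi_t,\Delta_{t+1}\rangle-q_t(\Delta_{t+1}),\qquad q_t(y)=\|y\|^2_{A_t}+\|y-\Delta_t\|^2_{V_{t-1}}.$$

Write $q_t(y)=q_t^*+\|y-y_t\|^2_{V_t}$. The minimum $q_t^*$ and the minimizer $y_t$ do not depend on the outcomes of round $t$. The right-hand side above is at most

$$\tfrac2\kappa\langle\xi_t,y_t\rangle+\kappa^{-2}\|\xi_t\|^2_{V_t^{-1}}-q_t^*.$$

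Applying $1-y\le-\ln y$ to the eigenvalues of $V_t^{-1}V_{t-1}$ gives $\operatorname{tr}(V_t^{-1}A_t)\le\ln(\det V_t/\det V_{t-1})$. Moreover $\ln\det V_T\le D:=d\ln(1+4nT)$. Summing over $t$,

$$\mathbb E\sum_tq_t^*\le\frac14+\frac D{4\kappa^2}.$$

If $A_t\preceq V_{t-1}$, then $q_t^*\ge\frac12\|\Delta_t\|^2_{A_t}$. Otherwise $\det V_t\ge2\det V_{t-1}$, which happens at most $D/\ln2$ times. The budget is thus at most $\frac12+\frac D{2\kappa^2}+\frac D{\ln2}\le D/\kappa^2$. □

## B Technical Lemmas

### B.1 Costs

*Proof of Lemma 4.1.* Suppose a matching contains $\{1,u\}$ and $\{2,v\}$ with $u,v\ge3$.

If $\mu_u>\mu_v$, exchange $u$ and $v$. The two new gaps have the same sum as the old ones and lie between them. The new gap vector is therefore a convex combination of two permutations of the old one, and the cost does not increase.

We may thus assume $\mu_u\le\mu_v$. Passing to $\{1,2\},\{u,v\}$ then increases neither gap. Repeat the argument on players $3,\dots,2n$. □

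**Lemma B.1.** *At any $c\ge0$, a cost has a subgradient $w\ge0$ such that $w_i\ge w_j$ whenever $c_i\ge c_j$.*

*Proof.* Average a subgradient over the signed permutations that fix $c$. The result $w$ is a subgradient, with $w_i=w_j$ if $c_i=c_j$ and $w_i=0$ if $c_i=0$. The subgradient inequality at the point obtained by exchanging $c_i$ and $c_j$ gives $(w_i-w_j)(c_i-c_j)\ge0$. At the point obtained by negating $c_i$, it gives $w_ic_i\ge0$. □

### B.2 Crossings

We fix one round and drop the index $t$. Let $\tilde\mu\sim\nu$ be independent of the algorithm's draws. Put $e=\tilde\mu-\mu\in[-1,1]^{2n}$ and $\bar e=\mathbb Ee=a-\mu$. Let $\mu_{(1)}\le\dots\le\mu_{(2n)}$ be the sorted strengths, and $c_j^*=\mu_{(2j)}-\mu_{(2j-1)}$. By Lemma 4.1, $\Phi^*(\mu)=\Phi(c^*)$.

For a fixed $s$ and $j\in J_s$, define

$$Q_j^\sigma(e)=\max_{k\in\mathcal R_j^\sigma}\ \max_{v\in\{2k-1,2k\}}\big(|e_v-e_{2j}|-g(j,k)\big).$$

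This function is convex in $e$. It is nonnegative, as the choice $v=2j$ shows.

**Lemma B.2.** *For every $s$,*

$$D_s:=\sum_{j\in J_s}(\ell_j-c_j^*)_+\le3\,\mathbb E\sum_{j\in J_s}\big[Q_j^+(e)+Q_j^-(e)\big].$$

*Proof.* Write $J_s=\{j_1<\dots<j_m\}$. Cut the list of players between $2j_i-1$ and $2j_i$ for each $i$. This gives nonempty blocks $P_0,\dots,P_m$. Consider the walk on the real line

$$\min_{P_0}\mu,\ \max_{P_0}\mu,\ \min_{P_1}\mu,\ \max_{P_1}\mu,\ \dots,\ \max_{P_m}\mu.$$

Its $i$-th *link* is the step from $P_{i-1}$ to $P_i$, with increment $\lambda_i=\min_{P_i}\mu-\max_{P_{i-1}}\mu$. Only links can go down.

For a level $y$ different from all strengths, let $N_\uparrow(y)$ and $N_\downarrow(y)$ count the steps that pass $y$ upwards and downwards. Then $N_\uparrow\le N_\downarrow+1$ and $\int N_\downarrow=\sum_i(\lambda_i)_-$.

Suppose link $i$ passes $y$ upwards and $N_\downarrow(y)=0$. Then the walk is below $y$ before this link and above $y$ after it. So exactly $2j_i-1$ strengths are below $y$. Such levels have total measure at most $c^*_{j_i}$. Consequently,

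$$\sum_i(\lambda_i-c^*_{j_i})_+\le\int_{\{N_\downarrow\ge1\}}N_\uparrow\le2\sum_i(\lambda_i)_-\le2\sum_i(\ell_{j_i}-\lambda_i)_+.$$

It follows that $D_s\le3\sum_i(\ell_{j_i}-\lambda_i)_+$.

Now let $j=j_i$, and write $\lambda_i=\mu_v-\mu_u$ with $u\in P_{i-1}$ and $v\in P_i$. Then

$$\ell_j-\lambda_i=\big[\bar e_v-\bar e_{2j}-(a_v-a_{2j})\big]+\big[\bar e_{2j}-\bar e_u-(a_{2j-1}-a_u)\big].$$

Player $v$ sits at a table $k\in\mathcal R_j^+$, and $a_v-a_{2j}\ge g(j,k)$. The first bracket is therefore at most $Q_j^+(\bar e)$. In the same way, the second is at most $Q_j^-(\bar e)$. Jensen's inequality concludes the proof. □

**Lemma B.3.** *Let $\eta_s=\eta2^{-s/2}$. For every $s$ and every fixed $e\in[-1,1]^{2n}$,*

$$\sum_{j\in J_s}\big[Q_j^+(e)+Q_j^-(e)\big]\le\frac{2^s\eta_s}2+8\Big(\frac{H^2}{\eta_s}+H2^s\Big)\,\mathbb E\big[\min\{1,I(M,e)\}\mid s\big].$$

*Proof.* Fix $\sigma$ and $b$, and let $\mathcal A$ be the set of active tables. For $j\in\mathcal A$, choose $(k,v)$ attaining the maximum in $Q_j^\sigma(e)$. Put $y_j=|e_v-e_{2j}|\le2$ and $g_j=g(j,k)$, so that $Q_j^\sigma(e)=y_j-g_j$. The active runs are disjoint and the ratings lie in an interval of length $1$, so $\sum_{j\in\mathcal A}g_j\le1$. Define

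$$Z(\delta)=\sum_{j\in\mathcal A:\ g_j\le\delta}y_j^2,\qquad\bar Z=\mathbb E\min\{H,Z(\delta)\},\qquad\delta=\eta_s/U.$$

*Step 1: short paths.* Fix $\delta$, and let $M^h$ be the matching played for the value $h$. Take $j$ with $g_j\le\delta$ and write $k=j+\sigma q$. All tables between $j$ and $k$ lie in the window.

Let $q_h=2^h\lfloor q/2^h\rfloor$. Then $q_0=q$, and $q_{H-1}=0$ because $q<n\le2^{H-1}$. For $h\le H-2$, either $q_h=q_{h+1}$, or $M^h$ crosses the tables $j+\sigma q_{h+1}$ and $j+\sigma q_h$, so that their even-numbered players meet. The matching $M^{H-1}$ crosses nothing, so it contains $\{2k-1,2k\}$.

Hence $2j$ is joined to $v$ by a path inside the run that uses at most one game of each $M^h$. By Cauchy–Schwarz and the disjointness of the runs, $Z(\delta)\le H\sum_hI(M^h,e)$. Thus $\min\{H,Z(\delta)\}\le H\sum_h\min\{1,I(M^h,e)\}$, and

$$\bar Z\le H^2\,\mathbb E\big[\min\{1,I(M,e)\}\mid s,\sigma,b\big].\tag{1}$$

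*Step 2: light tables.* Call $j\in\mathcal A$ *light* if $Z(g_j)\le H$, and *heavy* otherwise. Let $p(g)=\mathbb P(\delta\ge g)=\min(1,\eta_s/g)$. For all $y,g\ge0$,

$$y-g\le\frac{\eta_s}4+\frac{p(g)y^2}{\eta_s}.$$

Indeed, use $y\le\eta_s/4+y^2/\eta_s$ if $g\le\eta_s$, and $y-g\le y^2/(4g)$ otherwise.

Considering the light table with the largest $g_j$ shows that $\sum_{\text{light}}y_j^2\le H$. So the light terms of $Z(\delta)$ sum to at most $\min\{H,Z(\delta)\}$. Taking expectations gives $\sum_{\text{light}}p(g_j)y_j^2\le\bar Z$. Therefore

$$\sum_{\text{light}}Q_j^\sigma(e)\le\frac{|\mathcal A|\eta_s}4+\frac{\bar Z}{\eta_s}.\tag{2}$$

*Step 3: heavy tables.* If heavy tables exist, let $g_*$ be the smallest $g_j$ among them. Then $\bar Z\ge Hp(g_*)$. Since $\sum_jg_j\le1$, their number is at most $\min(2^s,1/g_*)\le p(g_*)(2^s+1/\eta_s)$. Each contributes at most $2$, so

$$\sum_{\text{heavy}}Q_j^\sigma(e)\le\frac{2\bar Z}H\Big(2^s+\frac1{\eta_s}\Big).\tag{3}$$

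Add (2) and (3), apply (1), and use $H\ge2$:

$$\sum_{j\in\mathcal A}Q_j^\sigma(e)\le\frac{|\mathcal A|\eta_s}4+2\Big(\frac{H^2}{\eta_s}+H2^s\Big)\mathbb E\big[\min\{1,I(M,e)\}\mid s,\sigma,b\big].$$

Finally, sum over the four values of $(\sigma,b)$. The sizes $|\mathcal A|$ add up to $2|J_s|\le2^{s+1}$. □

## C Proof of Theorem 4.4

Write $G=G_\Phi(3+r\sqrt n)$ and $B=B_\Phi$. Condition on the past and on the current features, and keep the notation of Appendix B.2. Let $\iota=\mathbb E\min\{1,I(M,e)\}$, and let $\iota_s$ be the same expectation given $s$. Thus $\sum_s\iota_s=H\iota$. We decompose the regret of the round as

$$\Phi(M,\mu)-\Phi(c^*)=\underbrace{\Phi(M,a)-\Phi(\ell)}_{\textbf{(I)}}+\underbrace{\Phi(M,\mu)-\Phi(M,a)}_{\textbf{(II)}}+\underbrace{\Phi(\ell)-\Phi(c^*)}_{\textbf{(III)}}.$$

**Term (I).** Up to order, the rating gaps of $M$ are $\ell+\zeta$. Here $\zeta_i=g(i,k)$ if table $i$ is crossed with table $k$, and $\zeta_i=0$ if it is uncrossed.

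The intervals $[a_{2i},a_{2k-1}]$ of the crossed pairs $i<k$ have disjoint interiors. Within one window, their total length is at most $\delta$. Hence

$$\|\zeta\|_\infty\le\min(\delta,1),\qquad\|\zeta\|_1\le2\min(2^s\delta,1).$$

It follows that $\|\ell+\zeta\|_1\le3$ and $\|\zeta\|\le\sqrt2\min(\eta/U,1)$. Integrating over $U$,

$$\mathbb E\,\textbf{(I)}\le\sqrt2\,G\eta\big(1+(\ln\tfrac1\eta)_+\big).$$

**Term (II).** Since $\mu=a-\mathbb Ee$ and $e$ is independent of $M$, convexity gives $\mathbb E\,\Phi(M,\mu)\le\mathbb E\,\Phi(M,a-e)$. The signed gap vectors of $a-e$ and of $a$ are at Euclidean distance $\sqrt{I(M,e)}$.

If $I(M,e)\le r^2$, both vectors lie in the $\ell_1$-ball of radius $3+r\sqrt n$, and their costs differ by at most $G\sqrt{I(M,e)}$. The opposite event has probability at most $\iota/r^2$. On it we use $\Phi(M,a-e)\le B$, which holds because all gaps of $a-e$ are at most $3$. Thus

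$$\mathbb E\,\textbf{(II)}\le G\sqrt\iota+B\iota/r^2.$$

**Term (III).** Let $w$ be the subgradient at $\ell$ given by Lemma B.1. Since $\|\ell\|_1\le1$, we have $\|w\|\le G$ and $\|w\|_1\le\Phi(\ell+\mathbf 1_n)-\Phi(\ell)\le B$.

Let $\omega_s$ be the largest $w_j$ over $j\in J_s\setminus J_{s-1}$, with $J_{-1}=\emptyset$. For $s\ge1$, the $2^{s-1}$ coordinates indexed by $J_{s-1}$ are all at least $\omega_s$. So, for every $s$, we have $\omega_s2^{s/2}\le2G$ and $\omega_s2^s\le2B$. Lemmas B.2 and B.3 give

$$D_s\le\tfrac32\,2^{s/2}\eta+24\big(H^22^{s/2}/\eta+H2^s\big)\iota_s.$$

Therefore

$$\textbf{(III)}\le\langle w,\ell-c^*\rangle\le\sum_s\omega_sD_s\le3GH\eta+48\big(GH^3/\eta+BH^2\big)\iota.$$

**Summation.** Over all rounds, the expected sum of $\iota$ is at most $\mathcal E$. By Cauchy–Schwarz, that of $\sqrt\iota$ is at most $\sqrt{\mathcal ET}$. Hence

$$\mathbb ER_T(\Phi)\le G\Big[\sqrt{\mathcal ET}+T\eta\big(3H+2+2(\ln\tfrac1\eta)_+\big)+\frac{48H^3\mathcal E}\eta\Big]+(48H^2+r^{-2})B\mathcal E.$$

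We have $H\le5\ln(nT)$ and $(\ln\frac1\eta)_+\le\ln(nT)$. Substituting the value of $\eta$ proves the theorem. □

## D Proofs of the Lower Bounds

By Assumption 4.2, there is $K\ge1$ such that

$$\mathrm{KL}\big(\mathrm{Ber}(F(y))\,\|\,\mathrm{Ber}(F(y'))\big)\le K(y-y')^2\qquad\text{for }y,y'\in[-1,1].$$

We use this with the chain rule and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. When time is divided into epochs, any leftover rounds contain only players of strength $0$.

### D.1 Proof of Theorem 5.1

Let $G=G_\Phi(\frac14)$, which we may assume positive. There are distinct $c,c'$ in the $\ell_1$-ball of radius $\frac14$ with $\Phi(c)-\Phi(c')\ge\frac G2\|c-c'\|$. By symmetry, we may take $c\ge0$. The subgradient $w\ge0$ at $c$ from Lemma B.1 then has $\|w\|\ge G/2$. Permute the coordinates so that $w_n$ is the smallest.

Set $\epsilon=\sqrt{d/(64KT)}$, so that $\epsilon\sqrt n\le\frac18$ and $\epsilon\sqrt d\le\frac18$. Let $v$ be the positive multiple of $(w_1,\dots,w_{n-1},0)$ with $\|v\|=\epsilon$, and put $v_0=0$. Then $\langle w,v\rangle\ge\epsilon G/\sqrt8$.

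*One round.* Define $\mu^0$ and $\xi$ by

$$\mu^0_1=-\tfrac14,\qquad\mu^0_{2j}=\mu^0_{2j-1}+c_j+v_{j-1}+v_j,\qquad\mu^0_{2j+1}=\mu^0_{2j},$$

$$\xi_{2j-1}=v_{j-1},\qquad\xi_{2j}=-v_j.$$

All entries of $\mu^0$ lie in $[-\frac14,\frac14]$. The vector $\mu^+=\mu^0+\xi$ is sorted and has optimal gaps $c$. The vector $\mu^-=\mu^0-\xi$ is obtained from it by exchanging players $2j$ and $2j+1$ for all $j<n$. So $\Phi^*(\mu^\pm)=\Phi(c)$. By convexity and Lemma 4.1, every matching $M$ satisfies

$$\sum_\pm\big[\Phi(M,\mu^\pm)-\Phi(c)\big]\ge2\big[\Phi(M,\mu^0)-\Phi(c)\big]\ge2\big[\Phi(c+v)-\Phi(c)\big]\ge\frac{\epsilon G}{\sqrt2}.\tag{4}$$

*The instance.* Use epochs $i=2,\dots,d$, each of length $\tau=\lfloor T/(d-1)\rfloor\le2T/d$. In epoch $i$, the feature vector of player $u$ has first coordinate $\sqrt8\mu_u^0$, $i$-th coordinate $\sqrt{8d}\,\xi_u$, and zeros elsewhere. Its squared norm is at most $\frac12+8d\epsilon^2\le1$. Take

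$$\theta^*=\tfrac1{\sqrt8}\big(1,\sigma_2/\sqrt d,\dots,\sigma_d/\sqrt d\big)$$

with independent uniform signs $\sigma_i$. Then $\|\theta^*\|\le\frac12$, and the strengths in epoch $i$ are $\mu^{\sigma_i}$.

Flipping $\sigma_i$ changes the strengths only in epoch $i$. Since $I(M,2\xi)\le8\|\xi\|^2=16\epsilon^2$, the two laws of the history have divergence at most $16K\tau\epsilon^2\le\frac12$. Their total variation distance is at most $\frac12$.

Both terms on the left of (4) are nonnegative. Integrating (4) against the common part of the two laws shows that each round of epoch $i$ has regret at least $\epsilon G/(4\sqrt2)$, on average over $\sigma_i$. The epochs cover at least $T/2$ rounds. □

### D.2 Proof of Theorem 5.2

Let $k\in[2,n]$ be a power of two, and $0<\epsilon\le\frac12$. Label $2k$ players bijectively by the elements of a vector space $\mathcal V$ of size $2k$ over $\mathbb F_2$. Label all other players $0$.

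Use $q=\lfloor L/\ln(2n)\rfloor\ge1$ epochs of length $\tau=\lfloor T/q\rfloor\ge1$. A player's feature is the pair (epoch, label). In epoch $i$, label $u$ has strength $\epsilon$ if $\langle u,z_i\rangle=1$, and $0$ otherwise. The parameters $z_i$ are independent and uniform in $\mathcal V$. The class has $(2k)^q\le e^L$ members.

The number of strong players is $0$ or $k$, so the optimal cost is $0$. Let $X(M,z_i)\le k$ be the number of uneven games. The vector $\frac Xk\mathbf 1_k$ is an average of permutations of $\mathbf 1_X$. The regret of the round is therefore at least $\frac Xk\epsilon\,\Phi(\mathbf 1_k)$.

Each of the $2k-1$ nonzero labels occurs once, so at least $k$ games of any matching join different labels. Each such game is uneven for half of the values of $z_i$. For a fixed $M$, the average of $X(M,z_i)$ is thus at least $k/2$.

*First term.* Take $\epsilon=(8Kk\tau)^{-1/2}$. Replacing $z_i$ by $0$ changes the law of the history by at most $\frac14$ in total variation. Hence $\mathbb EX\ge k/2-k/4$ in every round of epoch $i$, and

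$$\mathbb ER_T(\Phi)\ge\frac{q\tau\epsilon\,\Phi(\mathbf 1_k)}4\ge\frac{\sqrt{qT}}{16\sqrt K}\cdot\frac{\Phi(\mathbf 1_k)}{\sqrt k}.$$

A subgradient $w$ of a norm satisfies $\langle w,y\rangle\le\Phi(y)$ for all $y$. Its $j$-th largest absolute coordinate is therefore at most $\Phi(\mathbf 1_j)/j$. This gives

$$G_\Phi^2\le(1+\ln n)\max_{j\le n}\Phi(\mathbf 1_j)^2/j.$$

Since $\Phi(\mathbf 1_j)$ is nondecreasing and subadditive in $j$, restricting the maximum to powers of two in $[2,n]$ loses a constant factor. The best such $k$ gives the first term.

*Second term.* Take $\epsilon=\frac12$ and $k>n/2$. The first matching of epoch $i$ is independent of $z_i$. Hence $\mathbb ER_T(\Phi)\ge q\,\Phi(\mathbf 1_k)/4\ge qB_\Phi/24$.

The better of the two constructions proves the theorem. □

### D.3 Proof of Theorem 5.3

**(a)** Divide the players into $n/2$ groups of four. Assign $2^{s-1}$ groups to each level $s\in[S]$. Set

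$$\lambda_s=\frac{3^{-s}}{8n},\qquad\epsilon_s=\frac{S^{1/4}2^{-s/2}}{\sqrt T},\qquad k_s=2^{s+1}-2,$$

with $T$ large enough that $\epsilon_s\le\lambda_s/2$ for all $s$. The same players appear in every round. Under $f_0$, the $i$-th group, if it has level $s$, has strengths

$$\tfrac{i-1}n+(0,\ \lambda_s,\ \lambda_s+\epsilon_s,\ 2\lambda_s+\epsilon_s).$$

The function $f_s$ is obtained by replacing $\epsilon_s$ with $-\epsilon_s$, at level $s$ only. Under each of these functions, the optimal gaps at level $s$ lie in $[\lambda_s/2,\lambda_s]$. So the $k_s$ largest optimal gaps are those of levels $1,\dots,s$, and all optimal gaps sum to at most $2/(8n)$.

Call a group *intact* if its first two players meet and its last two players meet. Let $N_s(M)$ count the groups of level $s$ that are not intact. We claim that the $\mathrm{Top}_{k_s}$-regret of $M$ is at least

$$2\epsilon_sN_s(M)\ \text{ under }f_0,\qquad2\epsilon_s\big(2^{s-1}-N_s(M)\big)\ \text{ under }f_s.\tag{5}$$

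If some game joins two groups, its gap is at least $7/(8n)$. The regret is then at least $5/(8n)\ge2^s\epsilon_s$, which implies (5). Otherwise, bound $\mathrm{Top}_{k_s}$ from below by the sum over the $k_s$ games of levels $1,\dots,s$. Each group contributes at least its optimum. A group of level $s$ contributes $2\epsilon_s$ more if it is not intact under $f_0$, or intact under $f_s$. This proves (5).

Let $\bar N_s=\mathbb E_{f_0}\sum_tN_s(M_t)$. At most $2N_s(M)$ games have different laws under $f_0$ and $f_s$, and their signed gaps change by at most $2\epsilon_s$. Hence $\mathrm{KL}(\mathbb P_{f_0}\|\mathbb P_{f_s})\le8K\epsilon_s^2\bar N_s$.

*Case 1: $\bar N_s\le1/(64K\epsilon_s^2)$ for some $s$.* Then $\bar N_s\le2^{s-1}T/4$, and the total variation distance is at most $\frac14$. So $\mathbb E_{f_s}\sum_tN_s(M_t)\le2^{s-1}T/2$. By (5), the $\mathrm{Top}_{k_s}$-regret under $f_s$ is at least $\frac12S^{1/4}2^{s/2}\sqrt T$. This norm has Lipschitz constant $\sqrt{k_s}\le2^{(s+1)/2}$.

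*Case 2: there is no such $s$.* Take $\Phi=\sum_s2^{-s/2}\mathrm{Top}_{k_s}$. This norm gives weight at most $4\cdot2^{-s/2}$ to each of the $2^s$ ranks in $(k_{s-1},k_s]$, so $G_\Phi\le4\sqrt S$. By Lemma 4.1, the regrets of the summands add. By (5), the regret under $f_0$ is at least

$$\sum_s\frac{2^{-s/2}}{32K\epsilon_s}=\frac{S^{3/4}\sqrt T}{32K}.$$

Both cases give the stated bound.

**(b)** Let $\lambda=(2-\rho)/4$ and $\Phi(c)=\|c\|_1+\sqrt T(\|c\|_1-\rho)_+$. Then $G_\Phi(\rho)=\sqrt2$ and $B_\Phi\le12\sqrt T$.

Use $m$ epochs of length $m^3$, with features (epoch, player). Under $f_0$, the strengths are always $(0,\lambda,1-\lambda,1)-\frac12$. Under $f_i$, they are $(0,\lambda,0,\lambda)-\frac12$ during epoch $i$, and as under $f_0$ otherwise.

The matching $M^\circ=\{\{1,2\},\{3,4\}\}$ has the same outcome law for both strength vectors, and regret $2\lambda$ for the second. For the first, any other matching has total gap $2-2\lambda=\rho+2\lambda$, hence regret at least $2\lambda m^2$.

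Suppose that, under $f_0$, every epoch contains a departure from $M^\circ$ with probability at least $\frac12$. Then the regret under $f_0$ is at least $\lambda m^3$. Otherwise, some epoch $i$ uses only $M^\circ$ with probability at least $\frac12$. This event has the same probability under $f_i$, where the regret is again at least $\lambda m^3=\lambda T^{3/4}$. □
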